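# Learning Residual Real-Time Automata with Polynomially Many Queries Can Require Hypotheses of Almost Deterministic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An, Zhan, Zhan and Zhang learn the canonical residual real-time automaton (CRRTA) of a language with a number of queries polynomial in the size $n$ of its minimal deterministic automaton. The CRRTA can be exponentially smaller than $n$. We show that, in the worst case, the hypotheses submitted along the way cannot share this saving.

Consider any learner that makes polynomially many membership and equivalence queries and whose hypotheses are nondeterministic real-time automata. There are infinitely many targets whose CRRTA has $2^{O(\sqrt{\log n})}$ locations and on which some teacher forces a hypothesis with at least $n-2^{O(\sqrt{\log n})}$ locations. On a second family the CRRTA has polylogarithmic size, and at least $n/\operatorname{polylog} n$ locations are forced. For fixed $0<\varepsilon<1$ and infinitely many size bounds $n$, staying $d\approx n^{\varepsilon}$ locations below the deterministic size costs $2^{d^{1\pm o(1)}}$ queries in the worst case, when clock constants and counterexample lengths are at most $d$. The lower bounds use no complexity assumption and hold for randomized learners with probability at least $1/2$.

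## 1 Automaton learning with a minimally adequate teacher

In the framework of [Angluin87], a learner identifies an unknown language $\mathcal L$ by questioning a teacher.

- A **membership query** asks whether a word lies in $\mathcal L$.
- An **equivalence query** submits an automaton, the *hypothesis*. The teacher either confirms it or returns a counterexample of the teacher's choice.

In verification, an equivalence query is often answered by analysing the hypothesis together with a system. The size of the largest hypothesis therefore matters, as well as the number of queries. This paper relates the two costs for real-time automata.

Learners may be randomized and have unlimited computing power. They must output the target with probability at least $2/3$ against every teacher. Logarithms are binary, and $[r]=\{1,\dots,r\}$.

## 2 Real-time automata and residuals

**Definition 1 (Real-time automata).** A nondeterministic real-time automaton (NRTA) over a set $\Sigma$ of $m$ actions has finitely many locations, some initial and some accepting, and finitely many transitions $(q,\sigma,I,q')$. The guard $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. The transition reads any pair $(\sigma,\theta)$ with delay $\theta\in I$. Acceptance of timed words in $(\Sigma\times\mathbb R_{\ge0})^*$ is defined as for nondeterministic finite automata (NFAs).

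We use the following notions from [AnWZZZ21, AnZZZ21]. Residual automata were introduced in the untimed setting in [DenisLT02].

- The **residuals** of $\mathcal L$ are the languages $\omega^{-1}\mathcal L=\{\omega'\mid\omega\omega'\in\mathcal L\}$. Their number $n$ is the number of locations of the minimal complete deterministic real-time automaton (DRTA).
- A residual is **prime** if it is not the union of the residuals strictly contained in it. We write $\nu$ for the number of primes.
- An NRTA is **residual** if the language accepted from each location is a residual. Each prime is then the language of some location, so there are at least $\nu$ locations. The **CRRTA** has exactly $\nu$.

We write $\kappa$ for a bound on the finite constants in the guards of the target, and $h$ for the length of the longest counterexample received so far. A learner is **polynomial** if, at every moment, its number of queries is bounded by a fixed polynomial in $n,m,\kappa,h$. Hypotheses are arbitrary NRTAs. They need not be residual, and their guards are unrestricted.

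## 3 Motivation and basic ideas

An et al. [AnZZZ21] give two polynomial learners that output the CRRTA. NRTALearning uses $O(n^2+m\kappa n)$ equivalence queries. Extended-$NL^*$ uses $O(n^2)$ equivalence queries and $O(h\kappa mn^3)$ membership queries. As in the analysis of $NL^*$ [BolligHKL09], the parameter $n$ is the deterministic size.

The reason to learn a CRRTA is its succinctness. The same aim lies behind residual symbolic learning [ChubachiHYS19] and the learning of alternating real-time automata [KinoshitaW26]. Chubachi et al. report that, in their experiments, even the intermediate hypotheses tend to be smaller than those of a deterministic learner. The locations of a hypothesis in [AnZZZ21] come from distinct table rows, which only bounds their number by $n$.

**Can any learner guarantee hypotheses substantially smaller than the minimal DRTA?** We prove the following.

- **Polynomial learners cannot.** On infinitely many targets with $\nu\le 2^{O(\sqrt{\log n})}$, a teacher can force at least $n-2^{O(\sqrt{\log n})}$ locations (Corollary 12). So the bound $n$ cannot be improved by any constant factor, even when $\nu=n^{o(1)}$.
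- **Very succinct targets do not help much.** On infinitely many targets with $\nu\le\operatorname{polylog}n$, a teacher can force at least $n/\operatorname{polylog}n$ locations (Corollary 12).
- **Exhaustive testing is essentially the best remedy.** Conformance testing saves $d$ locations at a cost exponential in $d$. For $d$ a fixed power of the size bound and $\kappa,h\le d$, the exponent is optimal up to a factor $d^{o(1)}$, at infinitely many sizes (Theorem 14).

The negative results we know for nondeterministic automata measure cost in the *nondeterministic* size. They either exclude membership queries [Angluin90] or bound running time under cryptographic assumptions [AngluinK95]. Such bounds do not address the question above, since even $2^{\Theta(\nu)}$ queries may be polynomial in $n$. Our query bounds are superpolynomial in $n$ itself, and $L^*$ shows that they must fail once $n$ locations are allowed. A tradeoff between hypothesis size and query count is known for DNF formulas with equivalence queries alone [HellersteinKSS12].

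The proof uses a *decoy*, in the manner of the certificate arguments of [Hegedus95, HellersteinPRW96]. This is a language that no small hypothesis recognizes, but that agrees on each word with almost all targets. We need a decoy whose nondeterministic size nearly equals the deterministic size of the targets. It is built as follows.

- The beginning of a word may release a token. Deciding this takes a deterministic automaton $M$ locations, which will be almost all of its locations.
- The rest of the word shuffles the token through many rounds. A small automaton can inspect one secret position per round, and it rarely misses the token in all rounds.
- An automaton with fewer than $M$ locations cannot rule out a token at the beginning, and the shuffling prevents it from doing so later.

## 4 The decoy language

### 4.1 Blocks

Call $M$ *admissible* if it is the product $p_1\cdots p_b$ of the first $b\ge2$ odd primes. Put $k=2\lceil\log M\rceil$, so that
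$$M^2\le 2^k<4M^2 .$$
Chebyshev's estimate gives $p_b=O(k)$.

A property of words in $\{0,1\}^\ell$ has *width* $w$ if it can be decided from left to right with at most $w$ memory states, given the index of the current bit. For an NFA, $\delta(P,y)$ denotes the set of states reached from $P$ on the word $y$.

**Definition 2 (Block).** An $(r,w)$-block for $M$ is a map $T:\{0,1\}^\ell\to2^{[r]}$, with $r\ge kp_b$ and $\ell\le2r$, that satisfies three conditions.

- **Testable.** For each $i\in[r]$, the property $i\in T(y)$ has width $r$.
- **Checkable.** For each $i\in[r]$, the property $T(y)=\{i\}$ is satisfiable and has width $w$.
- **Opaque.** Take any NFA with fewer than $M$ states, any set $P$ of its states, and any sets $E(q)\subseteq[r]$ with $|E(q)|<k$ for $q\in P$. Then there is a word $y$ with $T(y)=\emptyset$ such that every $q'\in\delta(P,y)$ has at least $k$ witnesses. Here $i$ is a *witness* for $q'$ if there are $q\in P$ and $y'$ with
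$$i\notin E(q),\qquad T(y')=\{i\},\qquad q'\in\delta(q,y').$$

Section 6 constructs two blocks. For now, fix an $(r,w)$-block $T$ and an integer $t$ with $9\le t\le M$, and put $R=rt$.

### 4.2 Words

We work over the alphabet
$$\Gamma=\{0,\,1,\,?,\,\#,\,\langle1\rangle,\dots,\langle R\rangle\}.$$
The letters $\langle j\rangle$ are called *stamps*. Section 5.2 turns letters into delays.

**Heads.** A head is a word $x\in\{0,1,?\}^*$. The *value* at an occurrence of $?$ is the number written in binary by all the bits to its left, or $0$ if there are none.

If every value is divisible by $M$, the *type* of $x$ is $\tau(x)=\bot$. Otherwise, consider the first $?$ whose value is not divisible by $M$. Let $a$ be least such that $p_a$ does not divide this value, and let $c$ be the number of later occurrences of $?$, modulo $k$. Then $\tau(x)=(a,c)$. For example, the head $11??$ has type $(2,1)$. We identify the $bk\le r$ possible pairs with distinct elements of $[r]$.

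**Permutations.** A word of $r(r-1)$ bits encodes a permutation of $[r]$. Repeat the list $(1\,2),(2\,3),\dots,(r{-}1\;r)$ a total of $r$ times, and apply the transpositions whose bit is $1$. By bubble sort, every permutation has a code. Following one element through a code takes $r$ memory states, given the index of the current bit. We use the same symbol for a code and its permutation.

**Well-formed words.** These are the words
$$x\;\;\langle1\rangle\alpha_1\beta_1y_1\;\;\langle2\rangle\alpha_2\beta_2y_2\;\cdots\;\langle R\rangle\alpha_R\beta_Ry_R\;\;\#,$$
where $x$ is a head, $\alpha_j$ and $\beta_j$ are permutation codes, and $y_j\in\{0,1\}^\ell$. Each *round* $\langle j\rangle\alpha_j\beta_jy_j$ has the same length, at most $2r^2+1$.

The *track* of $i_0\in[r]$ is defined by $i_j=\beta_j(\alpha_j(i_{j-1}))$. A well-formed word is

- **blank** if $T(y_j)=\emptyset$ for all $j$;
- **traced** if $\tau(x)\ne\bot$ and the track of $\tau(x)$ satisfies $T(y_j)=\{i_j\}$ for all $j$.

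**Definition 3 (Decoy).** The language $\mathcal D\subseteq\Gamma^*$ consists of the words that have no traced prefix.

Thus $\mathcal D$ contains every blank word and no traced word.

**Lemma 4 (No small automaton for the decoy).** Every NFA with fewer than $M$ states disagrees with $\mathcal D$ on some word of length at most $4r^2R$.

*Proof.* We consider only heads of length $k(k+1)$. Well-formed words with such heads have length at most $4r^2R$. Suppose that the NFA, with initial set $Q_0$, accepts all blank words of this kind. We show that it accepts a traced one.

A *cut* is the end of the head or of some $\alpha_j$, $\beta_j$ or $y_j$. A well-formed word truncated at a cut *carries* $i$ if

- its head has a type other than $\bot$;
- every $y_j$ in it satisfies $T(y_j)=\{i_j\}$ for the track of that type; and
- the permutations read so far move the type to $i$.

For a cut $C$ and a state $q$, let $F_C(q)$ be the set of $i$ such that some word truncated at $C$ and carrying $i$ leads from $Q_0$ to $q$. These sets depend only on the NFA, and not on any choice made below.

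We build a blank word from left to right. Every state $q$ reached on its prefix up to a cut $C$ will satisfy
$$
|F_C(q)|\ \begin{cases}\ge k&\text{after the head and after each }y_j,\\ >r/2&\text{after each }\alpha_j,\\ >r-k&\text{after each }\beta_j.\end{cases}
$$

*The head.* Write each number $0\le u<M$ with $k/2$ bits. Let $\bar u$ be the number in the same range with $u2^{k/2}+\bar u\equiv0\pmod M$. The head will be $x=x_1\cdots x_k$ with $x_j=u_j\bar u_j?$. Given $x_1,\dots,x_{j-1}$, define for each state $z$
$$A_z^j=\{u\mid z\in\delta(Q_0,x_1\cdots x_{j-1}u)\}.$$
There are fewer than $M$ states, so we can choose $u_j$ such that no $A^j_z$ equals $\{u_j\}$.

Take a run on $x$ ending in $q$, and fix $j\in[k]$. Let $z$ be the state of this run just after $u_j$. Then $A_z^j$ contains some $u'\ne u_j$, and replacing $u_j$ by $u'$ gives another head that leads to $q$. Its first $j-1$ values are divisible by $M$. Its $j$th value is congruent to $(u'-u_j)2^{k/2}$, which is nonzero modulo the odd number $M$. Its type therefore has the form $(a,k-j)$. Different $j$ give different types, so $|F_C(q)|\ge k$.

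*The permutations.* Fix one code for each permutation. If $|I|\ge k$ and $|J|\le r/2$, a uniformly random permutation maps $I$ into $J$ with probability at most $2^{-k}$. There are fewer than $M^2\le2^k$ pairs of states.

Let $C,C'$ be the cuts before and after $\langle j\rangle\alpha_j$. By the union bound, we can choose $\alpha_j$ so that
$$\alpha_j(F_C(q))\not\subseteq F_{C'}(q')\quad\text{whenever } |F_C(q)|\ge k\text{ and }|F_{C'}(q')|\le r/2 .$$
On the other hand, $q'\in\delta(q,\langle j\rangle\alpha_j)$ implies $\alpha_j(F_C(q))\subseteq F_{C'}(q')$. Hence every state $q'$ reached at $C'$ has $|F_{C'}(q')|>r/2$.

Now let $C,C'$ be the cuts before and after $\beta_j$. If $q'\in\delta(q,\beta_j)$, then $\beta_j^{-1}$ maps $[r]\setminus F_{C'}(q')$ into $[r]\setminus F_C(q)$. By the same union bound, we can choose $\beta_j$ so that this inclusion fails whenever the first set has at least $k$ elements and the second has at most $r/2$. Hence every state $q'$ reached at $C'$ has $|F_{C'}(q')|>r-k$.

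*The block.* Let $C,C'$ be the cuts before and after $y_j$. Apply opacity with $P$ the set of states reached at $C$ and $E(q)=[r]\setminus F_C(q)$, and let $y_j$ be the resulting word. Every witness for a state $q'$ belongs to $F_{C'}(q')$, so the invariant is restored.

Finally, append $\#$. The word obtained is blank, so it has an accepting run. The state $q$ of this run at the last cut $C$ has $F_C(q)\neq\emptyset$. So some word truncated at $C$ carries an element and leads to $q$. Appending $\#$ to it gives an accepted traced word. ∎

## 5 Residual real-time automata near the decoy

### 5.1 The targets

For each secret $s=(s_1,\dots,s_R)\in[r]^R$ we define an NFA $\mathcal A_s$. It has one initial state for each component listed below, and at most one transition for each state and letter. All components share an accepting state $\top$ that loops on every letter. Detecting faulty words by a union of small deterministic automata is a classical device; see [Kozen77].

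**Format components.** There is one for each binary digit of $R+1$. It checks that

- the input is a head followed by rounds of the correct shape and length;
- the first stamp is $\langle1\rangle$;
- a round is followed by $\#$ if its stamp is $\langle R\rangle$, and by a stamp otherwise;
- the stamp after $\langle j\rangle$ agrees with $j+1$ in the given binary digit.

At the first violation it moves to $\top$. On a $\#$ that is not a violation it has no transition. All its states are accepting, and it needs $O(r^2)$ of them. Together, these components accept exactly the words with no well-formed prefix.

The states of the remaining components are nonaccepting. Their behaviour matters only on well-formed words and their prefixes.

**Track components.** There is one for each $i\in[r]$. It follows the track of $i$ and evaluates $i_j\in T(y_j)$ in every round. On $\#$ it moves to $\top$ if these $R$ truth values are not all equal. Otherwise it has no transition on $\#$.

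**Type components.** There is one for each $i\in[r]$ and $a'\in[b]$. On $\#$ it moves to $\top$ if the track of $i$ satisfies $i_1\in T(y_1)$ and the head passes a test $\Phi_{i,a'}$. Otherwise it has no transition on $\#$.

If $i$ is not one of the pairs $(a,c)$, the test always passes. For $a\in[b]$, let $f_a$ be the index of the first $?$ whose value is not divisible by $p_a$, or $\infty$ if there is none. For $i=(a,c)$, the test passes if one of the following holds:

- $f_a=\infty$;
- the number of occurrences of $?$ after the $f_a$th is not congruent to $c$ modulo $k$;
- $(f_{a'},a')$ precedes $(f_a,a)$ lexicographically.

The test needs $O(p_b^2k)$ states. Moreover, $\tau(x)\ne i$ if and only if $\Phi_{i,a'}$ passes for some $a'$.

**The probe.** This is the only component that depends on $s$. It stays in its initial state throughout the head. On the stamp $\langle j\rangle$ it stores $s_j$, and it then evaluates $s_j\in T(y_j)$. On $\#$ it moves to $\top$ if all $R$ answers were negative, and to the state $c_1$ below if all were positive. Otherwise it has no transition on $\#$.

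**The selector.** List the states of all components, including $\top$, as $q_1,\dots,q_N$. Add nonaccepting, noninitial states $c_1,\dots,c_N$, with transitions $c_i\xrightarrow{0}c_{i+1}$ for $i<N$ and $c_i\xrightarrow{1}q_i$ for $i\le N$.

Since $T$ is testable and $\log R\le\log r+\log M=O(r)$, the automaton $\mathcal A_s$ has $r^{O(1)}$ states. Let $L_s$ be its language.

**Lemma 5 (Closeness).** We have $\mathcal D\subseteq L_s$ for all $s$. Each fixed word outside $\mathcal D$ belongs to $L_s$ for at most a fraction $2e^{-t}$ of the secrets.

*Proof.* Consider a well-formed word. In each round, every element of $[r]$ lies on exactly one track. No track or type component reaches $\top$ precisely when the truth value of $i_j\in T(y_j)$ is constant along every track and false along all tracks except possibly that of $\tau(x)$. This holds precisely when the word is blank or traced.

Now let a word of $\mathcal D$ be given. If it has no well-formed prefix, a format component accepts it. If it has a blank prefix, the probe accepts it. Otherwise a track or type component accepts it.

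A word outside $\mathcal D$ has a traced prefix, say with $T(y_j)=\{i_j\}$. Only the probe can survive this prefix, and only if $s_j\ne i_j$ for all $j$ or $s_j=i_j$ for all $j$. The fraction of such secrets is
$$(1-1/r)^R+r^{-R}\le2e^{-t}. \qquad ∎$$

**Lemma 6 (Sizes).** Each $\mathcal A_s$ is residual, and the languages $L_s$ are pairwise distinct. The number $n$ of residuals of $L_s$ satisfies
$$M\le n\le M+r^{O(1)}wt .$$

*Proof.* Call a traced word a *key* for $s$ if $T(y_j)=\{s_j\}$ for all $j$. Every head with a type other than $\bot$ extends to a key, because all permutations have codes and each property $T(y)=\{i\}$ is satisfiable.

A key $z$ leads from the initial states to exactly $\{c_1\}$. Hence $z0^{i-1}$ leads to $\{c_i\}$, and $z0^{i-1}1$ leads to $\{q_i\}$. The language of every state is therefore a residual.

The residual $z^{-1}L_s$ is nonempty and does not contain the empty word. For $s'\neq s$, the residual $z^{-1}L_{s'}$ is $\emptyset$ or $\Gamma^*$. Thus $L_s\ne L_{s'}$.

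For the lower bound on $n$, take distinct $u,u'<M$, written as in Lemma 4. The head $u\bar u?$ has type $\bot$, while $u'\bar u?$ does not. Choose $z'$ so that $u'\bar u?z'$ is a key. This word is not in $L_s$, whereas $u\bar u?z'\in\mathcal D\subseteq L_s$. So the $M$ words $u$ have distinct residuals.

For the upper bound, $\mathcal D$ has a complete DFA with the following states:

- $M$ states that store the bits read so far modulo $M$, used in the head until some value is not divisible by $M$;
- $bk$ states that store the current type during the rest of the head;
- $O(R\cdot r^2\cdot r\cdot w)$ states that store the round, the index within it, the current position of the track of the type, and the memory for checking $T(y_j)=\{i_j\}$;
- two sinks.

Started at the initial state of the probe, $\mathcal A_s$ is deterministic. By the proof of Lemma 5, $L_s$ is the union of $\mathcal D$ and the language of this deterministic automaton. Form the product of the two automata. The first $M$ states above are reached only by words in $\{0,1,?\}^*$, on which the probe does not move. Each of them therefore occurs in just one reachable pair. Each other state occurs in at most $r^{O(1)}$ pairs. Since $R=rt$, the bound follows. ∎

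### 5.2 From words to timed words

Use a single action, and number the letters of $\Gamma$ from $0$ to $R+3$. Give letter $j$ the guard $[j,j+1)$, except that the last letter gets $[R+3,\infty)$. Every timed word then spells a unique word over $\Gamma$.

The automaton $\mathcal A_s$ becomes a residual NRTA with $\kappa=R+3$. Its language $\mathcal L_s$ has as many residuals as $L_s$. Note that the secret is stored in the guards, so the number of locations is $r^{O(1)}$ for every $t\le M$.

Conversely, restricting any NRTA to the delays $0,1,\dots,R+3$ gives an NFA over $\Gamma$ with the same number of states. Lemma 4 thus applies to hypotheses with arbitrary guards.

**Definition 7 (Hard class).** A class of real-time languages is $(M,Q,H)$-*hard* if, for every learner of the class, there are a target in the class and a teacher such that the following has probability at least $1/2$. The learner submits a hypothesis with at least $M$ locations or asks more than $Q$ queries, and all counterexamples received before this first happens have length at most $H$.

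The learner may know the class, and in particular $\kappa$.

**Theorem 8 (Hardness from blocks).** There is an absolute constant $C_0$ with the following property. If an admissible $M$ has an $(r,w)$-block and $9\le t\le M$ is an integer, then there is an $(M,2^t,r^{C_0}t)$-hard class over one action whose members satisfy
$$\nu\le r^{C_0},\qquad \kappa\le r^{C_0}t,\qquad M\le n<M+r^{C_0}wt .$$

*Proof.* Take the class $\{\mathcal L_s\mid s\in[r]^R\}$. The size bounds follow from Lemma 6.

For every hypothesis $\mathcal H$ with fewer than $M$ locations, fix a timed word $\omega_{\mathcal H}$ of length at most $4r^3t$ on which $\mathcal H$ disagrees with $\mathcal D$. The teacher for $\mathcal L_s$ returns $\omega_{\mathcal H}$ whenever this is a valid counterexample. In all other cases it gives any valid answer.

Fix the learner's random choices. Its *decoy run* is obtained by answering membership queries according to $\mathcal D$ and answering each hypothesis $\mathcal H$ with $\omega_{\mathcal H}$. We interrupt this run at the first hypothesis with at least $M$ locations or at query number $2^t+1$, whichever comes first.

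The decoy run does not depend on $s$, and its answers involve at most $2^t$ words. If $\mathcal L_s$ agrees with $\mathcal D$ on these words, the real run coincides with the decoy run for as long as the latter lasts.

Choose $s$ uniformly. By Lemma 5, this agreement fails with probability at most $2^{t+1}e^{-t}$. Since the targets are distinct, the decoy run halts with output $\mathcal L_s$ with probability at most $r^{-R}\le e^{-t}$. For $t\ge9$, these probabilities sum to less than $1/6$.

Hence, with probability at least $2/3-1/6=1/2$ over $s$ and the random choices, the learner succeeds and neither event occurs. In that case the decoy run was interrupted, and the real run reached the same interruption. By averaging, this has probability at least $1/2$ for some fixed $s$. ∎

## 6 Two blocks

### 6.1 The graph block

A *rectangle* is a product of two sets. For a graph $G$, consider the pairs $(u,v)$ in which $u$ is a clique and $v$ is an independent set. Let $\operatorname{cov}(G)$ be the least number of rectangles whose union is exactly the set of disjoint pairs. We use the following lower bound on the co-nondeterministic communication complexity of Clique versus Independent Set.

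**Fact ([Pabbaraju26, Corollary 1.1]).** There is a constant $c>0$ such that, for infinitely many $r$, some $r$-vertex graph $G$ has $\operatorname{cov}(G)\ge2^{c\log^2r}$.

The first superpolynomial bound is due to Göös [Goos15], and it already gives Theorem 11(a) with $\gamma=M^{o(1)}$. The bound of [BalodisBGJK21] gives it with an extra factor $(\log\log M)^{O(1)}$ in the exponent of $\gamma$. Separations of this kind were applied to the complementation of unambiguous automata in [GoosKY22].

**Lemma 9 (Graph block).** Infinitely many admissible $M$ have an $(r,2)$-block with $r=2^{O(\sqrt{\log M})}$.

*Proof.* Take a large graph $G$ from the Fact, with vertex set $[r]$. Let $M$ be the largest admissible number with $16M^7\le2^{c\log^2r}$. The next admissible number is at most $M^2$, so $\log M=\Theta(\log^2r)$. In particular, $r\ge kp_b$ when $r$ is large.

Read $y\in\{0,1\}^{2r}$ as the characteristic vectors of two vertex sets $u,v$. Put $i\in T(uv)$ if

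- $i\in u\cap v$;
- every other vertex of $u$ is adjacent to $i$; and
- no vertex of $v$ is adjacent to $i$.

Two distinct members of $T(uv)$ would be both adjacent and nonadjacent, so $|T(uv)|\le1$. Thus $i\in T(y)$ and $T(y)=\{i\}$ are the same conjunction of literals. It has width $2$ and is satisfied by $u=v=\{i\}$. If $u$ is a clique and $v$ is independent, then $T(uv)=u\cap v$.

For opacity, associate with each triple $(q,z,q')$ of states the rectangle
$$\{u\text{ clique}\mid z\in\delta(q,u)\}\times\{v\text{ independent}\mid q'\in\delta(z,v)\}.$$
Let $I$ be the union of the sets $u\cap v$ over this rectangle. Call the rectangle *poor* if $|I|<2k$.

For each $J\subseteq I$, the conditions $u\cap I=J$ and $v\cap J=\emptyset$ define a subrectangle containing only disjoint pairs. These subrectangles cover all the disjoint pairs of the rectangle. So the disjoint pairs lying in poor rectangles are covered by fewer than
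$$M^3\cdot4^k<16M^7\le\operatorname{cov}(G)$$
rectangles of disjoint pairs. Some disjoint pair $(u,v)$ therefore lies in no poor rectangle.

Put $y=uv$. If $q'\in\delta(P,y)$, take a run from some $q\in P$ to $q'$, and let $z$ be its state after $u$. The rectangle of $(q,z,q')$ contains $(u,v)$, so it has $|I|\ge2k$. Every element of $I\setminus E(q)$ is a witness for $q'$, and there are more than $k$ of them. ∎

### 6.2 The polynomial block

This block has a much smaller $r$ and a larger $w$, and it does not use the Fact. It is a unique-disjointness problem on the polynomial set design of [NisanW94].

**Lemma 10 (Polynomial block).** Every sufficiently large admissible $M$ has an $(r,w)$-block with $r=O(k^7)$ and $w=O(Mk^6)$.

*Proof.* Choose a prime $f$ with $k^3\le f\le2k^3$, and let $g$ be least with $f^g\ge Mf$. Let $U$ be the set of graphs, in $\mathbb F_f^2$, of the polynomials of degree less than $g$. For large $M$,
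$$Mf\le|U|<Mf^2\le2^k\qquad\text{and}\qquad g\le k .$$
Each member of $U$ has $f$ points, and two distinct members share fewer than $k$ points.

*Claim.* For every family of fewer than $M$ subsets of $U$, there are disjoint sets $u\in U$ and $v\subseteq\mathbb F_f^2$ with the following property. Every member $A$ of the family that contains $u$ also contains some $u'$ with $|u'\cap v|=1$.

To prove the claim, put each point into $v$ independently with probability $1/(f+1)$. Fix $A\subseteq U$. Call $v$ *safe* if no member of $A$ meets $v$ in exactly one point. Let $X_A$ be the number of members of $A$ disjoint from $v$ if $v$ is safe, and $0$ otherwise. We show that $\mathbb E X_A\le6k$.

Obtain $v^+$ from $v$ by adding each remaining point independently with probability $1/f$. A point is equally likely to lie in $v$ and in $v^+\setminus v$. So, given $v^+$, the set $v$ is a uniformly random subset of $v^+$.

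Call a point $z$ *private* if $u\cap v^+=\{z\}$ for some $u\in A$, and let $Y$ be the number of private points. A safe $v$ contains no private point. Conditioning on $v^+$ therefore gives
$$\mathbb E\big[2^Y\,\mathbf 1_{v\text{ safe}}\big]\le1. \tag{1}$$

Now condition on a set $v$ with $X_A\ge6k$. Any $6k$ members of $A$ disjoint from $v$ cover at least $6kf-18k^3\ge3kf$ points. Each of these points becomes private with probability at least
$$\frac1f\Big(1-\frac1f\Big)^{f-1}\ge\frac1{3f}.$$
Thus $\mathbb E[Y\mid v]\ge k$, and Jensen's inequality gives $\mathbb E[2^Y\mid v]\ge2^k$. By (1), $\Pr[X_A\ge6k]\le2^{-k}$. Since $X_A\le2^k$ always, $\mathbb EX_A\le(6k-1)+1=6k$.

The expected number of members of $U$ disjoint from $v$ is
$$|U|\Big(1-\frac1{f+1}\Big)^f\ge \frac{Mf}3>6kM .$$
For some $v$, this number therefore exceeds the sum of $X_A$ over the family. Some $u$ disjoint from this $v$ is then counted by no $X_A$, which proves the claim.

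*The block.* A word $y=y_1\cdots y_{2k}$ consists of $2k$ sections $y_j=u_jv_j$. The part $u_j$ lists $g$ coefficients, each written with $\lceil\log f\rceil$ bits and read modulo $f$, and so describes a member of $U$. The part $v_j$ is the characteristic vector of a subset of $\mathbb F_f^2$. Put
$$T(y)=\{(j,z)\mid z\in u_j\cap v_j\}\subseteq[2k]\times\mathbb F_f^2 .$$
Then $r=2kf^2$, and for large $M$ we have $\ell\le2r$ and $r\ge kp_b$.

Testing $(j,z)\in T(y)$ requires evaluating one polynomial at one point, so it has width $f$. Checking $T(y)=\{(j,z)\}$ requires storing the polynomial of the current section or a failure flag, so it has width $|U|+1\le Mf^2$. This property is satisfied by taking a constant polynomial through $z$, with $v_j=\{z\}$ and all other $v_{j'}$ empty.

*Opacity.* Fix one encoding of each member of $U$. Let $P_j$ be the set of $q\in P$ for which $E(q)$ contains no element of section $j$. Having chosen $y_1,\dots,y_{j-1}$, apply the claim to the sets
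$$A^j_p=\{u\in U\mid p\in\delta(P_j,y_1\cdots y_{j-1}u)\},$$
one for each state $p$. Let $y_j=u_jv_j$ be the resulting pair. Then $T(y)=\emptyset$.

Consider a run on $y$ from $q\in P$ to $q'$. We have $q\in P_j$ for more than $k$ indices $j$. For such an index, let $p$ be the state of the run just after $u_j$. Then $u_j\in A^j_p$, so some $u'\in A^j_p$ meets $v_j$ in a single point $z$.

Replacing $u_j$ by $u'$ gives a word $y'$ with $T(y')=\{(j,z)\}$ that leads from some state of $P_j$ to $q'$. So $(j,z)$ is a witness for $q'$. Different indices $j$ give different witnesses. ∎

### 6.3 The lower bounds

**Theorem 11 (Large hypotheses or many queries).** There is a constant $C$ such that the following hold.

(a) For infinitely many $M$, with $\gamma=2^{C\sqrt{\log M}}$, and for every integer $t$ with $9\le t\le M$, there is an $(M,2^t,\gamma t)$-hard class over one action whose members satisfy
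$$\nu\le\gamma,\qquad\kappa\le\gamma t,\qquad M\le n<M+\gamma t .$$

(b) For every sufficiently large admissible $M$, there is an $(M,M^{\log M},\log^CM)$-hard class over one action whose members satisfy
$$\nu,\kappa\le\log^CM,\qquad M\le n\le M\log^CM .$$

*Proof.* For (a), apply Theorem 8 to the block of Lemma 9. For (b), apply it to the block of Lemma 10 with $t=\lceil\log^2M\rceil$. ∎

**Corollary 12 (Polynomial learners).** Fix a polynomial learner with NRTA hypotheses. Each of the following holds for targets with arbitrarily large $n$, for a suitable teacher, with probability at least $1/2$.

(a) The target has $\nu\le2^{O(\sqrt{\log n})}$, and some hypothesis has at least $n-2^{O(\sqrt{\log n})}$ locations.

(b) The target has $\nu\le(\log n)^{O(1)}$, and some hypothesis has at least $n/(\log n)^{O(1)}$ locations.

The implied constants do not depend on the learner.

*Proof.* Use Theorem 11, with $t=\lceil\log^2M\rceil$ in part (a). In both parts, $n$, $\kappa$ and the counterexample bound are $M^{O(1)}$. For large $M$, the learner cannot ask more than $M^{\log M}$ queries while the counterexamples obey this bound. The remaining alternative is a hypothesis with at least $M$ locations. ∎

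In particular, NRTALearning and Extended-$NL^*$ can be driven to a hypothesis with $(1-o(1))n$ locations before they return an automaton with $n^{o(1)}$ locations.

**Remark (Fixed alphabets).** Corollary 12 also holds with $\kappa=4$, and for untimed languages over five letters with NFA hypotheses. It therefore applies to $NL^*$. To see this, replace all stamps by one letter, and let a single format component and the probe count the rounds. The bounds on $\nu$ and $n-M$ grow by a factor $O(R)$, which is absorbed when $t=\lceil\log^2M\rceil$. The rest of the proof is unchanged.

## 7 Tested-$L^*$

Say that a learner **saves $d$ locations** if, on every target, each of its hypotheses has at most $\max(\nu,n-d)$ locations. We now match the lower bound on the cost of this guarantee.

Combining $L^*$ with conformance tests is a known technique [PeledVY99]. We use the following form of the W-method [Vasilevskii73, Chow78]. Given a minimal complete DFA with $j$ states over $K\ge2$ letters and an integer $d\ge1$, one can construct at most $2j^2K^d$ words, each of length at most $2j+d$, with this property: every complete DFA with fewer than $j+d$ states that agrees with the given DFA on these words is equivalent to it.

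Suppose that $\kappa$ is known. As in Extended-$NL^*$, use the $K=m(2\kappa+2)$ letters consisting of an action and one of the regions $[0,0],(0,1),\dots,[\kappa,\kappa],(\kappa,\infty)$.

1. Run $L^*$ over this alphabet.
2. Whenever it proposes a DFA $B$, run the W-method tests for $B$ and $d$ as membership queries. If a test fails, give that word to $L^*$ as a counterexample.
3. If all tests pass, submit the CRRTA of the timed language of $B$. Give the region word of any counterexample to $L^*$.

**Theorem 13 (Correctness and complexity).** Given $\kappa$ and $d\ge1$, Tested-$L^*$ returns the CRRTA of the target and saves $d$ locations. It asks at most $n$ equivalence queries and $O(Kn^2h+n^3K^d)$ membership queries.

*Proof.* The target and all hypotheses are invariant under changes of delay within a region. So every word given to $L^*$ is a valid counterexample. By [Angluin87], $L^*$ proposes at most $n$ DFAs, each minimal and with at most $n$ states, and the last is correct.

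Its counterexamples have length at most $h+2n+d$, so it asks $O(Kn^2(h+n+d))$ membership queries. The tests add at most $2n^3K^d$. Since $Kd\le K^d$, the stated bound follows.

Suppose that $B$ reaches step 3. If $B$ is correct, the submitted CRRTA has $\nu$ locations. Otherwise the W-method guarantees that $B$ has at most $n-d$ states, and its CRRTA is no larger. ∎

**Theorem 14 (The cost of saving locations).** Fix $0<\varepsilon<1$. Let $M$ range over the sufficiently large values in Theorem 11(a), and put $d=\lceil M^\varepsilon\rceil$. Consider targets over one action with constants at most $d$ and with $n\le2M$. Count the queries made while all counterexamples received have length at most $d$.

- Tested-$L^*$ saves $d$ locations and makes at most $2^{O(d\log d)}$ such queries.
- Every learner that saves $d$ locations makes at least $2^{d^{1-o(1)}}$ such queries, with probability at least $1/2$, for some target and teacher.

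*Proof.* The upper bound is Theorem 13 with $K=2d+2$.

For the lower bound, apply Theorem 11(a) with $t=\lfloor d/\gamma\rfloor=d^{1-o(1)}$. The constants and the counterexample bound are at most $\gamma t\le d$. Each target satisfies $\nu\le\gamma<M$ and $n<M+d\le2M$, so $\max(\nu,n-d)<M$. A learner that saves $d$ locations therefore never submits a hypothesis with $M$ or more locations. By hardness, it asks more than $2^t$ queries with probability at least $1/2$. ∎

## 8 Conclusion

For polynomial learners with nondeterministic hypotheses, the worst-case size of the largest hypothesis is governed by the minimal DRTA, even when the CRRTA has $n^{o(1)}$ locations. In this respect, the algorithms of An et al. are optimal up to a lower-order term.

The results concern adversarial targets and counterexamples, so they are compatible with the small hypotheses observed on random instances. They do not cover teachers that must return shortest counterexamples, or richer hypotheses such as alternating automata.
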